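# A note on over-imputation for correcting a misspecified imputation model

Claude

*Autonomous unpublished manuscript*

## Summary

Over-imputation generates imputed values for the observed outcomes as well as the missing ones. Yang & Kim (2016) used it to correct the variance of multiple imputation for method of moments estimation when the imputation model is correct. If that model is wrong, the point estimator is itself biased, and an analyst who is not given the imputer's covariates has no evident remedy. We show that, for Bayesian normal linear imputation, the bias can be removed using only the released datasets, whatever the true regression and missing at random mechanism. It suffices that the number of datasets exceed $(1-\phi)^2n$ by a fixed proportion, where $n$ is the sample size and $\phi$ is the smallest fraction of missing information for the regression coefficients. This threshold is sharp in the worst case: below it no estimator is consistent, while above it omitted polynomial terms can be corrected at the root-$n$ rate.

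*Some key words*: Bayesian method; Deconvolution; Fraction of missing information; Missing at random; Proper imputation; Spiked covariance model.

## 1. Introduction

Multiple imputation (Rubin, 1987) divides the treatment of missing data between two parties. The imputer fits a model, often with covariates that cannot be released, and the analyst works with the completed datasets.

Most of the frequentist literature on this arrangement concerns variance estimation. Rubin's variance estimator can be inconsistent when the two parties' procedures are uncongenial (Meng, 1994; Xie & Meng, 2017). Robins & Wang (2000), Bartlett & Hughes (2020) and Yu et al. (2026) gave alternatives that allow a misspecified model, but they require the imputer's scores or the ability to impute again. Yang & Kim (2016) showed that, under a correct model, the analyst needs neither, provided that the respondents are also imputed. Such over-imputation had previously been used for diagnostics and for measurement error (Blackwell et al., 2017).

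None of these variance estimators removes bias in the point estimator, which may be the more common cause of poor coverage; see the review by Murray (2018). The usual bias corrections require the covariates or the response probabilities (Robins et al., 1994; Han et al., 2021). It is therefore natural to ask whether over-imputations, which let the analyst correct the variance without the imputer's information, also let the analyst correct the imputer's model. The average of the datasets estimates only one linear combination of the covariates, which is not enough in general.

In this paper, we show that the remaining information is carried by the posterior draws of the regression coefficients, and we determine how many datasets are needed to extract it. The threshold is stated in §3, two estimators that attain it are given in §4, and an example is worked out in §5. Proofs are in the supplementary material that follows §6.

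We borrow several tools. The threshold comes from the phase transition for spiked covariance matrices (Baik et al., 2005; Baik & Silverstein, 2006). Onatski et al. (2013) and Perry et al. (2018) showed that a spike below the transition can be undetectable, and our lower bound adapts the truncated second moment method of the latter. Zhong et al. (2022) treated sample eigenvectors as Gaussian measurements to be deconvolved. Kallus et al. (2018) adjusted for confounders recovered by matrix factorization, in a regime where the recovery is consistent; here the loadings can be of order $n^{-1/2}$ and the noise in the recovered covariates does not vanish. To our knowledge, neither the possibility of correcting an imputation model in this way nor its threshold has been noted before.

## 2. Basic setup

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^d$ with $d$ fixed, and $y_i$ is observed only if $\delta_i=1$. The vector $X$ may contain an intercept. The parameter of interest is $\eta=E\{g(Y)\}$ for a known function $g$. Write $\pi(x)=\mathrm{pr}(\delta=1\mid X=x)$ and $m(x)=E\{g(Y)\mid X=x\}$. No model is assumed for either function.

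**Condition 1.** The variables $Y$ and $\delta$ are independent given $X$, and $\pi(X)>0$ almost surely. Also, $E(\|X\|^2+Y^2)<\infty$, and the second moment matrix of $(X^T,Y)^T$ given $\delta=1$ is nonsingular.

Let $X_n$ be the $n\times d$ design matrix and $X_r$ its submatrix for the $r$ respondents. The imputer uses the working model $Y\mid X\sim N(X^T\beta,\sigma^2)$ with prior density proportional to $\sigma^{-2}$, as in Schenker & Welsh (1988) and the simulations of Yang & Kim (2016). Let $\hat\beta$ and $\hat\sigma^2$ be the least squares estimator and residual mean square from the respondents, and put $\nu=r-d$. For $k=1,\ldots,M$, independently, the imputer takes the following steps.

*Step 1.* (Posterior draw) Generate $\rho_k^2\sim\nu/\chi^2_\nu$ and $\xi_k\sim N(0,I_d)$. Set $\sigma^{*(k)}=\hat\sigma\rho_k$ and $\beta^{*(k)}=\hat\beta+\sigma^{*(k)}(X_r^TX_r)^{-1/2}\xi_k$.

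*Step 2.* (Over-imputation) Generate $e_k\sim N(0,I_n)$ and impute all $n$ units by $y^{*(k)}=X_n\beta^{*(k)}+\sigma^{*(k)}e_k$.

The analyst receives $(\delta_i,\delta_iy_i)$ for $i=1,\ldots,n$, together with $y^{*(1)},\ldots,y^{*(M)}$. We call these the released data. They do not include the covariates or the parameter draws. Definitions on events whose probability tends to zero, such as singularity of $X_r^TX_r$, are arbitrary.

With $L=X_n(X_r^TX_r)^{-1/2}$ and $H=LL^T$,
$$
y^{*(k)}=X_n\hat\beta+\hat\sigma\rho_k(e_k+L\xi_k),\qquad e_k+L\xi_k\sim N(0,I_n+H). \tag{1}
$$
Let $\Sigma=E(XX^T)$ and $\Sigma_1=E(\delta XX^T)$. The fractions of missing information for $\beta$ under the working model are the eigenvalues of $I_d-\Sigma^{-1}\Sigma_1$. Denote the smallest by $\phi\in[0,1)$. The nonzero eigenvalues of $H$ converge to the eigenvalues of $\Sigma_1^{-1}\Sigma$, the smallest of which is $(1-\phi)^{-1}$.

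## 3. Main result

By (1), the datasets vary around their common mean with covariance approximately proportional to $I_n+H$, and $H$ has the same column space as $X_n$. An eigenvalue $\lambda$ of $H$ produces an outlying eigenvalue in the sample covariance matrix of $M$ such vectors when $\lambda^2>n/M$. This suggests the threshold $M=(1-\phi)^2n$. Theorem 1 shows that it governs estimation of $\eta$ by any method.

For $\phi_0\in[0,1)$, let $\mathcal P(\phi_0)$ be the class of distributions, with any $d$, that satisfy Condition 1 and have $\phi\ge\phi_0$. An estimator means a possibly randomized function of the released data.

**Theorem 1.** *Let $M=M_n$ and $n\to\infty$.*

*(i) If $\liminf M/n>(1-\phi_0)^2$, then for every bounded measurable $g$ there is an estimator of $\eta$ that is consistent at every distribution in $\mathcal P(\phi_0)$.*

*(ii) If $\limsup M/n<(1-\phi_0)^2$, then no estimator of $\eta=\mathrm{pr}(Y>0)$ is consistent throughout $\mathcal P(\phi_0)$. This remains true in the subclass where $X$ consists of an intercept and one bounded covariate and $m$ is quadratic.*

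*(iii) If the imputer omits Step 1 and uses $(\hat\beta,\hat\sigma)$ in every dataset, the conclusion of (ii) holds whenever $M=O(n)$.*

**Remark 1.** Taking $\phi_0=0$, for any $\epsilon>0$, $(1+\epsilon)n$ datasets always suffice and $(1-\epsilon)n$ do not. The threshold falls as more information is missing, because the posterior draws are then more dispersed. If $\pi(x)\le\bar\pi$ for all $x$, then $\Sigma_1\le\bar\pi\Sigma$, and the threshold is at most $\bar\pi^2n$. For a second-phase sample drawn from $10{,}000$ units with probabilities at most $0.1$, this bound equals $100$.

**Remark 2.** Under a correct model, imputation from the maximum likelihood estimate is at least as efficient as imputation from posterior draws (Wang & Robins, 1998; von Hippel & Bartlett, 2021). Parts (i) and (iii) show an advantage in the other direction. The extra variation introduced by proper imputation is what allows a wrong model to be corrected afterwards.

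**Remark 3.** Over-imputation cannot be dispensed with. Let $d=1$, $X\in\{-1,1\}$ and $\mathrm{pr}(\delta=1)=1/2$. Among respondents, let $Y$ be Bernoulli with mean $1/2$, let $X$ be symmetric when $Y=1$, and let $\mathrm{pr}(X=1\mid Y=0,\delta=1)=\omega$. Let all nonrespondents have $X=1$, with the same law of $Y$ given $X$ as the respondents. The posterior depends on the respondents only through $r$, $\sum\delta_ix_iy_i$ and $\sum\delta_iy_i^2$. If only nonrespondents are imputed, the distribution of the released data is therefore free of $\omega$, for every $n$ and $M$. However, $E(Y)=1/4+1/(2+4\omega)$.

## 4. Alternative point estimation

We now construct the estimator in Theorem 1(i). Choose constants $\gamma,\epsilon>0$ with $\gamma+2\epsilon<\liminf M/n$, and set $M_1=\lfloor\gamma n\rfloor$ and $N=\lfloor\epsilon n\rfloor$. The first $M_1$ datasets are used to find directions correlated with the covariates. A further $2N$ turn those directions into measurements with Gaussian errors of estimable variance.

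*Step 1.* (Directions) Centre $y^{*(1)},\ldots,y^{*(M_1)}$ at their average and collect them as the columns of a matrix $Z_1$. Put $\tilde\sigma^2=\|Z_1\|_F^2/(nM_1)$, where $\|\cdot\|_F$ is the Frobenius norm, and $Z=Z_1/(\tilde\sigma M_1^{1/2})$. Let $\hat d$ be the number of singular values of $Z$ exceeding
$$
1+(n/M_1)^{1/2}+n^{-1/4}.
$$
Let $V$ be the $n\times\hat d$ matrix of corresponding left singular vectors, with rows $v_i^T$.

*Step 2.* (Proxies) For $k=1,\ldots,N$, put $z_k=(y^{*(M_1+2k)}-y^{*(M_1+2k-1)})/(2^{1/2}\tilde\sigma)$ and $t_k=V^Tz_k$. Define
$$
W=n^{1/2}\Big(N^{-1}\sum_{k=1}^Nz_kt_k^T-V\Big),\qquad \hat\Omega=nN^{-2}\sum_{k=1}^Nt_kt_k^T, \tag{2}
$$
and let $w_i^T$ be the $i$th row of $W$.

The matrix $W$ estimates $n^{1/2}HV$, whose columns are linear combinations of the covariates. Let $\mathcal D$ denote the imputer's data $\{(x_i,\delta_i,\delta_iy_i)\}$.

**Proposition 1.** *Suppose that Condition 1 holds and $\gamma>(1-\phi)^2$. With probability tending to one, $\hat d=d$ and, on an enlarged probability space,*
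$$
w_i=\Gamma^Tx_i+\Omega^{1/2}\zeta_i+n^{1/2}\Delta^Tv_i\qquad(i=1,\ldots,n). \tag{3}
$$
*Here $\zeta_1,\ldots,\zeta_n$ are independent $N(0,I_d)$ vectors, independent of $(\mathcal D,\Gamma,\Omega)$, and the random $d\times d$ matrices satisfy*
$$
\|\Gamma\|+\|\Gamma^{-1}\|+\|\Omega\|=O_p(1),\qquad \|\Delta\|+\|\hat\Omega-\Omega\|=O_p(n^{-1/2}).
$$
*If $E\|X\|^l<\infty$ for some $l\ge2$, then also $n^{-1}\sum_i\|n^{1/2}v_i\|^l=O_p(1)$.*

Thus the analyst holds the covariates up to an unknown invertible linear map and normal measurement error. The map is harmless, since missingness at random given $X$ is the same as missingness at random given $\Gamma^TX$. The error can be removed by deconvolution, as in Fan & Truong (1993).

Scale $g$ so that $|g|\le1$. Let $h=(\log n)^{-1/4}$, $\kappa(u)=\prod_j(1-|u_j|)_+$ and $B=\{x\in\mathbb R^{\hat d}:\|x\|\le\log n\}$. For weights $c_i$, define
$$
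\hat F(x)=(2\pi)^{-\hat d}\int e^{-\mathrm iu^Tx}\,\kappa(hu)\,e^{u^T\hat\Omega u/2}\,n^{-1}\sum_{i=1}^nc_ie^{\mathrm iu^Tw_i}\,du ,
$$
where $\mathrm i$ is the imaginary unit. Write $\hat F_g$, $\hat F_1$ and $\hat F_0$ for the choices $c_i=\delta_ig(y_i)$, $\delta_i$ and $1-\delta_i$. Let $\hat m$ be $\hat F_g/\hat F_1$ truncated to $[-1,1]$, with $\hat m=0$ where $\hat F_1=0$. The first estimator is
$$
\hat\eta=n^{-1}\sum_{i=1}^n\delta_ig(y_i)+\int_B\hat m(x)\hat F_0(x)\,dx. \tag{4}
$$

**Theorem 2.** *Under the assumptions of Proposition 1, $\hat\eta\to\eta$ in probability for every measurable $g$ with $|g|\le1$.*

Theorem 2 requires no smoothness and gives no rate. A parametric rate is available when the imputer has omitted powers and interactions. Let $b(x)$ be the vector of monomials $x^\alpha$ of total degree $|\alpha|=q$. If $X$ contains an intercept, these span all polynomials of degree at most $q$ in the other covariates.

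Following Stefanski (1989) and Cheng & Schneeweiss (1998), define
$$
\mathrm{He}_\alpha(w;\Omega)=E\{(w+\mathrm i\,\Omega^{1/2}\zeta)^\alpha\},\qquad \zeta\sim N(0,I).
$$
This is a real polynomial in $(w,\Omega)$ satisfying $E\{\mathrm{He}_\alpha(x+\Omega^{1/2}\zeta;\Omega)\}=x^\alpha$. For $|\alpha|=|\alpha'|=q$, let
$$
\hat G_{\alpha\alpha'}=n^{-1}\sum_i\delta_i\mathrm{He}_{\alpha+\alpha'}(w_i;\hat\Omega),
$$
$$
\hat b_{g,\alpha}=n^{-1}\sum_i\delta_ig(y_i)\mathrm{He}_\alpha(w_i;\hat\Omega),\qquad
\hat b_{0,\alpha}=n^{-1}\sum_i(1-\delta_i)\mathrm{He}_\alpha(w_i;\hat\Omega).
$$
The second estimator is
$$
\hat\eta_q=n^{-1}\sum_{i=1}^n\delta_ig(y_i)+\hat b_0^T\hat G^{-1}\hat b_g. \tag{5}
$$

**Theorem 3.** *In addition to the assumptions of Proposition 1, suppose that $E\{\|X\|^{4q}+g(Y)^4\}<\infty$ and that $G=E\{\delta b(X)b(X)^T\}$ is nonsingular. If either $m(X)$ or $\{1-\pi(X)\}/\pi(X)$ is a linear combination of the components of $b(X)$, then $\hat\eta_q-\eta=O_p(n^{-1/2})$.*

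**Remark 4.** Neither estimator uses the number or the meaning of the covariates, and the same proxies serve every $g$. The subclass used to prove Theorem 1(ii) satisfies the moment and model assumptions of Theorem 3 with $q=2$. For quadratic regressions, the threshold therefore separates the impossibility of consistent estimation from estimation at the root-$n$ rate.

## 5. An example

Let $X=(1,U)^T$ with $U\in\{-1,0,1\}$, and let $\mathrm{pr}(\delta=1)=p\in(0,1)$. Given $\delta$, the variable $U$ is symmetric, with
$$
\mathrm{pr}(U=0\mid\delta=1)=\tau,\qquad \mathrm{pr}(U=0\mid\delta=0)=\omega,\qquad 0<\omega\le\tau<1. \tag{6}
$$
Given $(U,\delta)$, let $Y=0$ if $U\ne0$, and let $Y=\pm1$ with equal probabilities if $U=0$. The working model has the correct mean, $E(Y\mid X)=0$, but the wrong error distribution.

For $g(y)=I(y>0)$, we have $m(X)=(1-U^2)/2$ and
$$
\eta=\{p\tau+(1-p)\omega\}/2 .
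$$
Condition 1 holds. The matrices $\Sigma$ and $\Sigma_1$ are diagonal, and the two fractions of missing information are $1-p$ and
$$
\frac{(1-p)(1-\omega)}{p(1-\tau)+(1-p)(1-\omega)}\ge1-p .
$$
Hence $\phi=1-p$.

Take $p=0.3$, $\tau=0.1$ and $\omega=0.02$, so that $\eta=0.022$. Half of the imputed values are positive in the limit, so the usual multiple imputation estimator converges to $0.365$. The respondent mean converges to $0.05$.

By Theorem 3, $\hat\eta_2$ with suitable $\gamma$ and $\epsilon$ is root-$n$ consistent when $\lim M/n>p^2=0.09$. The proof of Theorem 1 shows that, when $\lim M/n<p^2(1-\tau)^2=0.0729$, any estimator is consistent for only finitely many values of $\omega$, even if $p$ and $\tau$ are known. At $n=2000$ these two asymptotic bounds correspond to $180$ and about $146$ datasets. Their ratio tends to one as $\tau\to0$.

## 6. Discussion

Our results bear on confidentiality as well as on estimation. By Proposition 1, an imputer who releases more than the threshold number of over-imputed datasets has in effect released a noisy linear transform of every covariate in the model. This includes covariates whose regression coefficients are zero.

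The threshold in Theorem 1 is a worst case over a class, and particular populations can be easier. The example is chosen so that the fitted mean, the response indicators and the observed outcomes give no starting point for recovering the signs of $U$. We have not treated the boundary $M/n\to(1-\phi_0)^2$, interval estimation or finite-sample performance.

Another extension would be to other regular imputation models, such as logistic regression. The scores would then take the place of the covariates in (1). We conjecture that the threshold keeps its form in terms of the fraction of missing information, but our proofs rely on the normality of the imputations.

## Supplementary material

### S1. Proof of Proposition 1

We use two published results. Let $\mathcal E$ be an $n\times l$ matrix of independent standard normal variables.

(a) For $t>0$, $\mathrm{pr}(\|\mathcal E\|>n^{1/2}+l^{1/2}+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

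(b) Let $n/l\to a\in(0,\infty)$, let $P$ be an orthogonal projection of fixed rank $d$, and let $\lambda>a^{1/2}$. Then each of the $d$ largest eigenvalues of $l^{-1}\mathcal E^T(I+\lambda P)\mathcal E$ converges in probability to $(1+\lambda)(1+a/\lambda)$, which exceeds $(1+a^{1/2})^2$ (Baik & Silverstein, 2006, Theorems 1.1–1.3).

*Scales.* Only $O(n)$ datasets are used, and $\nu/n$ has a positive limit. The chi-squared tail bound and $\mathrm{var}(\chi^2_\nu/\nu)=2/\nu$ give
$$
\max_k|\rho_k-1|=O_p\{(n^{-1}\log n)^{1/2}\},\qquad \sum_k(\rho_k-1)^2=O_p(1). \tag{S1}
$$
By (1), $Z_1=\hat\sigma(I+H)^{1/2}\mathcal EDC$. Here $\mathcal E$ is $n\times M_1$ standard normal and independent of $\mathcal D$ and the $\rho_k$, the matrix $D$ is $\mathrm{diag}(\rho_1,\ldots,\rho_{M_1})$, and $C$ is the centring matrix.

The matrix $H$ has rank $d$ and $\|H\|=O_p(1)$. Given $\mathcal D$, the variable $\|(I+H)^{1/2}\mathcal EC\|_F^2$ therefore has mean $nM_1+O_p(n)$ and variance $O_p(n^2)$. Given $\mathcal D$ and $D$, the variable $\|(I+H)^{1/2}\mathcal E(D-I)\|_F^2$ has mean $(n+\mathrm{tr}\,H)\sum_{k\le M_1}(\rho_k-1)^2=O_p(n)$. Hence
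$$
\tilde\sigma/\hat\sigma=1+O_p(n^{-1/2}). \tag{S2}
$$

*Directions.* Since $(I+H)^{1/2}-I$ has rank $d$, the $(d+1)$th singular value of $Z$ is at most
$$
R=(\hat\sigma/\tilde\sigma)M_1^{-1/2}\|\mathcal E\|\,\|D\|\le1+(n/M_1)^{1/2}+o_p(n^{-1/4}),
$$
by (a), (S1) and (S2).

Put $a=1/\gamma$ and fix $\lambda$ with $a^{1/2}<\lambda<(1-\phi)^{-1}$. Let $P$ be the projection onto the columns of $X_n$. With probability tending to one, $H\ge\lambda P$. The matrix $\mathcal EC$ is an $n\times(M_1-1)$ standard normal matrix multiplied on the right by a matrix with orthonormal rows. Replacing $D$ by $I$ changes $Z$ by $o_p(1)$ in operator norm. By (b), the $d$th singular value of $Z$ is therefore at least
$$
\{(1+\lambda)(1+a/\lambda)\}^{1/2}-o_p(1).
$$
Thus $\hat d=d$ with probability tending to one, and we work on this event.

For every unit vector $v$ in the column space of $V$, the norm $\|Z^Tv\|$ is at least the $d$th singular value of $Z$ and at most $R(1+v^THv)^{1/2}$. Comparing the two bounds gives a constant $c>0$ such that, with probability tending to one,
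$$
V^THV=(L^TV)^T(L^TV)\ge cI_d. \tag{S3}
$$

*Proxies.* Let $\mathcal F$ be generated by $\mathcal D$, the first $M_1$ datasets and all the $\rho_k$. Given $\mathcal F$, we can write $z_k=s_k(e_k'+L\xi_k')$ with independent standard normal vectors $e_k'$ and $\xi_k'$, where
$$
s_k^2=(\hat\sigma/\tilde\sigma)^2(\rho_{M_1+2k}^2+\rho_{M_1+2k-1}^2)/2 .
$$
By (S1) and (S2), $\max_ks_k=O_p(1)$ and $N^{-1}\sum_k(s_k^2-1)^2=O_p(n^{-1})$.

Put $a_k=V^Te_k'$, so that $t_k=s_k(a_k+V^TL\xi_k')$. Introduce independent $N(0,I_d)$ vectors $\tilde a_k$, and set
$$
\tilde e_k=(I-VV^T)e_k'+V\tilde a_k .
$$
Given $\mathcal F$, the $\tilde e_k$ are independent $N(0,I_n)$ vectors, independent of all the $(a_k,\xi_k')$. Substituting $e_k'=\tilde e_k+V(a_k-\tilde a_k)$ in (2) gives
$$
W=X_n\Gamma+n^{1/2}N^{-1}\sum_ks_k\tilde e_kt_k^T+n^{1/2}V\Delta, \tag{S4}
$$
where
$$
\Gamma=n^{1/2}(X_r^TX_r)^{-1/2}N^{-1}\sum_ks_k\xi_k't_k^T,\qquad
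\Delta=N^{-1}\sum_ks_k(a_k-\tilde a_k)t_k^T-I_d .
$$

Given $\mathcal F$, the summands in $\Gamma$ are independent with means $s_k^2L^TV$, and those in $\Delta$ are independent with means $s_k^2I_d$. All their variances are uniformly $O_p(1)$. Hence $\Delta=O_p(n^{-1/2})$ and $\Gamma=\Sigma_1^{-1/2}L^TV+o_p(1)$. By (S3), both $\Gamma$ and $\Gamma^{-1}$ are $O_p(1)$.

Given $\mathcal F$ and all the $(a_k,\xi_k')$, the rows of the middle term of (S4) are independent $N(0,\Omega)$ vectors, with $\Omega=nN^{-2}\sum_ks_k^2t_kt_k^T=O_p(1)$. The triple $(\mathcal D,\Gamma,\Omega)$ is fixed under this conditioning, which proves (3). By the Cauchy–Schwarz inequality,
$$
\|\hat\Omega-\Omega\|\le\frac nN\Big\{N^{-1}\sum_k(s_k^2-1)^2\Big\}^{1/2}\Big(N^{-1}\sum_k\|t_k\|^4\Big)^{1/2}=O_p(n^{-1/2}).
$$

*Moments of $v_i$.* Let $\Pi=VV^T$ if $\hat d=d$ and $\Pi=0$ otherwise, and let $\iota_i$ be the $i$th coordinate vector. On $\{\hat d=d\}$,
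$$
\|v_i\|=\|\Pi\iota_i\|\le\{x_i^T(X_n^TX_n)^{-1}x_i\}^{1/2}+\|\Pi(I-P)\iota_i\|.
$$
The first term is $O_p(n^{-1/2})\|x_i\|$, uniformly in $i$.

Given $\mathcal D$, the law of $Z$ is invariant under left multiplication by orthogonal matrices that fix the columns of $X_n$. The law of $\|\Pi u\|$ is therefore the same for all unit vectors $u$ orthogonal to those columns. It equals the law obtained when $u$ is uniform on that sphere and independent of $\Pi$. The sphere lies in dimension $n-d$ and $\Pi$ has rank at most $d$, so $E(\|n^{1/2}\Pi u\|^l\mid\mathcal D)$ is bounded by a constant. The last assertion follows. ∎

### S2. Proof of Theorem 2

The function $\kappa$ is the characteristic function of the density $K(x)=\prod_j(1-\cos x_j)/(\pi x_j^2)$. Let $(X,Y,\delta)$ be a new observation, let $T\sim K$ be independent of it, and put $X_h=\Gamma^TX+hT$. Write $E_*$ for expectation over these new variables, with the sample and the imputations fixed. For $c=\delta g(Y)$, $\delta$ and $1-\delta$, define $F_g$, $F_1$ and $F_0$ by
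$$
F(x)=E_*[c\,h^{-d}K\{(x-\Gamma^TX)/h\}].
$$

We first show that, for each of the three choices,
$$
\int_B|\hat F-F|\,dx=o_p(1). \tag{S5}
$$
The Fourier transform of $\hat F-F$ is $\kappa(hu)$ times
$$
e^{u^T\hat\Omega u/2}\,n^{-1}\sum_ic_ie^{\mathrm iu^Tw_i}-E_*\big(c\,e^{\mathrm iu^T\Gamma^TX}\big). \tag{S6}
$$
It vanishes unless $\|u\|\le d^{1/2}/h$. On this ball, $e^{u^T\Omega u}$ and $e^{u^T\hat\Omega u}$ are at most $\exp[O_p\{(\log n)^{1/2}\}]$, which is $O_p(n^t)$ for every $t>0$. We bound (S6) in three steps.

First, replace $\hat\Omega$ by $\Omega$ and $w_i$ by $w_i^\circ=\Gamma^Tx_i+\Omega^{1/2}\zeta_i$. Since $\sum_i\|v_i\|^2=d$, Proposition 1 shows that the change is $O_p(n^{-2/5})$, uniformly on the ball.

Second, given $(\mathcal D,\Gamma,\Omega)$, the resulting average has mean $n^{-1}\sum_ic_ie^{\mathrm iu^T\Gamma^Tx_i}$ and variance at most $n^{-1}e^{u^T\Omega u}$.

Third, let $A_n(v)=n^{-1}\sum_ic_ie^{\mathrm iv^Tx_i}-E(ce^{\mathrm iv^TX})$, so that $E|A_n(v)|^2\le n^{-1}$. With probability tending to one,
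$$
\int_{\|u\|\le d^{1/2}/h}|A_n(\Gamma u)|^2du\le|\det\Gamma|^{-1}\int_{\|v\|\le\log n}|A_n(v)|^2dv=O_p\{n^{-1}(\log n)^d\}.
$$

By Plancherel's identity, the $L_2$ norm of $\hat F-F$ is $O_p(n^{-1/3})$. The volume of $B$ is $O\{(\log n)^d\}$, so (S5) follows.

Fix $t>0$. Choose a continuous, compactly supported $\tilde m$ with $|\tilde m|\le1$ and $E|\tilde m(X)-m(X)|\le t$. Put $\bar m(x)=\tilde m\{(\Gamma^T)^{-1}x\}$. Since $\Gamma^{-1}=O_p(1)$, $h\to0$ and $\tilde m$ is uniformly continuous,
$$
\int|F_g-\bar mF_1|\,dx\le E_*\{\delta|m(X)-\bar m(X_h)|\}\le t+o_p(1). \tag{S7}
$$
The first inequality uses missingness at random.

The value $\hat m(x)$ minimizes $|\hat F_g(x)-a\hat F_1(x)|$ over $a\in[-1,1]$. Hence, pointwise,
$$
\begin{aligned}
|\hat m-\bar m|F_1&\le|F_g-\hat mF_1|+|F_g-\bar mF_1|\\
&\le2|F_g-\bar mF_1|+2|\hat F_g-F_g|+2|\hat F_1-F_1|.
\end{aligned}
$$
Let $Q=|\hat m(X_h)I(X_h\in B)-m(X)|$, which is at most $2$. Integrate the last display over $B$, and use (S5), (S7) and $E_*\{I(X_h\notin B)\}=o_p(1)$. This gives $E_*(\delta Q)\le3t+o_p(1)$. As $t$ is arbitrary, $E_*(\delta Q)=o_p(1)$.

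For every $s>0$,
$$
E_*\{(1-\delta)Q\}\le s^{-1}E_*(\delta Q)+2\,\mathrm{pr}\{\pi(X)<s\}.
$$
Because $\pi(X)>0$ almost surely, the left side is $o_p(1)$. By (S5), the integral in (4) equals
$$
E_*\{(1-\delta)\hat m(X_h)I(X_h\in B)\}+o_p(1)=E\{(1-\delta)m(X)\}+o_p(1).
$$
The first term of (4) converges to $E\{\delta m(X)\}$, and the two limits sum to $\eta$. ∎

### S3. Proof of Theorem 3

Let $w_i^\circ$ be as in §S2. Since $\mathrm{He}_\alpha$ is a polynomial of degree at most $|\alpha|$, Proposition 1 gives, uniformly in $i$,
$$
|\mathrm{He}_\alpha(w_i;\hat\Omega)-\mathrm{He}_\alpha(w_i^\circ;\Omega)|\le O_p(n^{-1/2})\,(1+\|x_i\|+\|\zeta_i\|+\|n^{1/2}v_i\|)^{|\alpha|}.
$$
By the last assertion of that proposition and the Cauchy–Schwarz inequality, replacing $(w_i,\hat\Omega)$ by $(w_i^\circ,\Omega)$ changes $\hat G$, $\hat b_g$ and $\hat b_0$ by $O_p(n^{-1/2})$.

Given $(\mathcal D,\Gamma,\Omega)$, the variables $\mathrm{He}_\alpha(w_i^\circ;\Omega)$ are independent over $i$. They have means $(\Gamma^Tx_i)^\alpha$ and variances at most $O_p(1)(1+\|x_i\|)^{2|\alpha|}$.

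Define the matrix $A$ by $b(\Gamma^Tx)=Ab(x)$. The entries of $A$ and $A^{-1}$ are polynomials in those of $\Gamma$ and $\Gamma^{-1}$, respectively, so both matrices are $O_p(1)$. Put $b_g=E\{\delta g(Y)b(X)\}$ and $b_0=E\{(1-\delta)b(X)\}$. Chebyshev's inequality, applied first conditionally and then to the sample moments, yields
$$
\hat G=AGA^T+O_p(n^{-1/2}),\quad \hat b_g=Ab_g+O_p(n^{-1/2}),\quad \hat b_0=Ab_0+O_p(n^{-1/2}).
$$
Consequently,
$$
\hat\eta_q=E\{\delta g(Y)\}+b_0^TG^{-1}b_g+O_p(n^{-1/2}).
$$

If $m=\theta^Tb$, then $b_g=G\theta$ and $b_0^TG^{-1}b_g=E\{(1-\delta)m(X)\}$. If $(1-\pi)/\pi=\theta^Tb$, then $b_0=G\theta$, and the same identity holds. ∎

### S4. Proof of Theorem 1

For (i), choose $\gamma>(1-\phi_0)^2$ and $\epsilon>0$ with $\gamma+2\epsilon<\liminf M/n$, and apply Theorem 2.

For (ii), use the distributions in §5. Choose $p<1$ with $p\le1-\phi_0$, and constants $\tau$, $s$ and $\gamma'$, such that
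$$
\limsup M/n<\gamma'<s^2,\qquad 0<s<p(1-\tau).
$$
All the distributions indexed by $\omega\in(0,\tau]$ belong to $\mathcal P(\phi_0)$, and they have distinct values of $\eta$. Let $P_\omega$ be the law of the released data, and let $u=(u_1,\ldots,u_n)^T$ hold the values of $U$.

The law of $\mathcal O=\{(\delta_i,\delta_iy_i)\}$ does not depend on $\omega$. Given $\mathcal O$, the $u_i$ are independent, symmetric and bounded by one. The sum $S=\sum_i\delta_iu_i^2$ is a function of $\mathcal O$, because it counts the respondents with $y_i=0$. Also, $S/n\to p(1-\tau)$.

*An auxiliary imputer.* Let $\bar y$ and $\bar u$ be respondent means, let $\sigma_0^2=\nu^{-1}\sum_i\delta_i(y_i-\bar y)^2$, and let $1_n$ be the vector of ones. Let $P_\omega'$ be the law of the released data when (1) is replaced by
$$
y^{*(k)}=\bar y1_n+\sigma_0\rho_k\big(e_k+r^{-1/2}1_n\xi_{k1}+S^{-1/2}u\,\xi_{k2}\big). \tag{S8}
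$$
We claim that, for any events $A_n$,
$$
P_\omega(A_n)\to0\quad\Longrightarrow\quad P_\omega'(A_n)\to0. \tag{S9}
$$

Both $\bar u$ and $\bar y$ are $O_p(n^{-1/2})$, and $u_iy_i=0$ for every $i$. The fitted slope is therefore
$$
\hat\beta_2=-r\bar u\bar y/(S-r\bar u^2)=O_p(n^{-1}).
$$
It follows that $\|X_n\hat\beta-\bar y1_n\|^2=O_p(n^{-1})$ and $\hat\sigma^2-\sigma_0^2=O_p(n^{-2})$, while $\sigma_0^2\to\tau$.

The off-diagonal entry of $X_r^TX_r$ is $r\bar u=O_p(n^{1/2})$, so its inverse differs from $\mathrm{diag}(r^{-1},S^{-1})$ by $O_p(n^{-3/2})$. With $H_0=r^{-1}1_n1_n^T+S^{-1}uu^T$, we obtain
$$
\|\hat\sigma^2(I+H)-\sigma_0^2(I+H_0)\|_F^2=O_p(n^{-1}).
$$

Consider normal laws whose covariance matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. Their Kullback–Leibler divergence is at most a constant times the sum of the squared distance between the means and the squared Frobenius distance between the covariances. Apply this bound given $\mathcal D$ and $\rho_k$, after dividing by $\rho_k$, and use $E(\rho_k^{-2}\mid\mathcal D)=1$.

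Let $Q$ and $Q'$ be the laws of all the datasets given $\mathcal D$, under (1) and (S8) respectively. Summing over $k$ gives $\mathrm{KL}(Q'\,\|\,Q)=O_p(M/n)=O_p(1)$. The inequality
$$
Q'(A_n)\log\{1/Q(A_n)\}\le\mathrm{KL}(Q'\,\|\,Q)+\log2
$$
shows that $Q(A_n)\to0$ in probability implies $Q'(A_n)\to0$ in probability. Taking expectations proves (S9).

*A second moment bound.* Put $\xi=(\xi_{12},\ldots,\xi_{M2})^T$ and
$$
\mathcal Z=(e_1,\ldots,e_M)+S^{-1/2}u\xi^T .
$$
Under (S8), the released data are obtained from $(\mathcal O,\mathcal Z)$ by a randomization that does not involve $\omega$. Let $P_*$ be the law obtained by the same randomization when $\mathcal Z$ is standard normal and independent of $\mathcal O$. This law is free of $\omega$.

Fix $\mathcal O$ with $S\ge sn$, and let $J(\xi)=I(\|\xi\|^2\le\gamma'n)$. The part of the law of $\mathcal Z$ on which $J(\xi)=1$ has density, relative to the standard normal law,
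$$
\Lambda=E_{u,\xi}\big[J(\xi)\exp\{S^{-1/2}u^T\mathcal Z\xi-\|u\|^2\|\xi\|^2/(2S)\}\big].
$$
Let $(\tilde u,\tilde\xi)$ be an independent copy of $(u,\xi)$ given $\mathcal O$. The products $u_i\tilde u_i$ are independent, symmetric and bounded by one, so $E\exp(tu^T\tilde u)\le\exp(nt^2/2)$ for every $t$. The second moment of $\Lambda$ under the standard normal law is therefore
$$
\begin{aligned}
E\big[J(\xi)J(\tilde\xi)\exp\{(u^T\tilde u)(\xi^T\tilde\xi)/S\}\big]
&\le E\big[J(\tilde\xi)\exp\{n(\xi^T\tilde\xi)^2/(2S^2)\}\big]\\
&=E\big\{J(\tilde\xi)(1-n\|\tilde\xi\|^2/S^2)^{-1/2}\big\}\\
&\le(1-\gamma'/s^2)^{-1/2}=C_0 .
\end{aligned}
$$
The events $\{S\ge sn\}$ and $\{J(\xi)=1\}$ have probabilities tending to one. By the Cauchy–Schwarz inequality, for any events $A_n$,
$$
P_\omega'(A_n)\le\{C_0P_*(A_n)\}^{1/2}+o(1), \tag{S10}
$$
where $C_0$ does not depend on $\omega$.

*Conclusion.* Suppose that an estimator is consistent at distinct values $\omega_1,\ldots,\omega_l$. Take disjoint neighbourhoods of the corresponding values of $\eta$, and let $A_{nj}$ be the event that the estimator lies in the $j$th. By (S9), $P_{\omega_j}'(A_{nj})\to1$. By (S10), $\liminf P_*(A_{nj})\ge1/C_0$. These events are disjoint, so $l\le C_0$. No estimator is consistent for every $\omega$, which proves (ii).

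For (iii), take any $p<1$ with $p\le1-\phi_0$ and any $\tau\in(0,1)$. The datasets are now $X_n\hat\beta+\hat\sigma e_k$, and we use the auxiliary datasets $\bar y1_n+\sigma_0e_k$. The bounds above again give a divergence of $O_p(M/n)=O_p(1)$, so (S9) holds. The auxiliary law is free of $\omega$, and hence an estimator can be consistent for at most one value of $\omega$. ∎
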